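# Termination and iteration bounds for multiobjective branch-and-bound without a feasibility oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch-and-bound method of Eichfelder, Kirst, Meng and Stein terminates if its lower bounds converge and a feasible point can be computed in every small box that contains one. We replace this feasibility oracle by a test of box midpoints, in two ways.

First, we decrease the lower bounds by an explicit term that depends only on the tolerance ε and the box size. The otherwise unchanged method then terminates for Lipschitz objectives whenever the constraints satisfy the Mangasarian–Fromovitz condition (MFCQ), or are analytic and define the closure of an open set. For first order lower bounds and a fixed feasible problem, the number of iterations is polynomial in 1/ε. Under MFCQ we bound it by an explicit integral. For the standard Lipschitz lower bounds with singleton discarding, no oracle beats this bound by more than a factor independent of ε.

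Second, the method with unaltered lower bounds terminates for almost every joint perturbation of the linear part of the objectives and of the right-hand side. Here the data are $C^{1,1}$, the weakly efficient points are interior to the initial box and satisfy MFCQ, and the initial upper bound is rational. The smoothness requirement is sharp on the Hölder scale. A biobjective example shows that perturbing the initial box is no substitute.

**Keywords** Multiobjective optimization · Global optimization · Branch-and-bound algorithm · Enclosure · Feasible points · Iteration complexity

## 1 Introduction

We study problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ x\in X \tag{MOP}$$

with continuous functions $f:X\to\mathbb R^m$ and $g:X\to\mathbb R^r$, and a box $X=[\underline x,\overline x]\subseteq\mathbb R^n$ with nonempty interior. Neither $f$ nor the feasible set $M=\{x\in X\mid g(x)\le0\}$ needs to be convex.

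Eichfelder, Kirst, Meng and Stein [4] compute an enclosure of the nondominated set of *MOP* whose width is below a given $\varepsilon>0$. Their main result [4, Theorem 8.5] establishes finite termination under two hypotheses. One is convergence of the lower bounds. The other, [4, Assumption 8.3], asks for a procedure that returns a feasible point from every sufficiently small box meeting $M$. We call such a procedure a *feasibility oracle*, since it has to solve a nonconvex feasibility problem exactly. Testing midpoints is mentioned in [4] as a cheap replacement, but without a guarantee. No bound on the number of iterations is given.

For a single objective, Kirst, Stein and Steuermann [12] showed that standard upper bounding techniques can fail. Their remedy moves infeasible iterates along Mangasarian–Fromovitz directions, obtained from a linear program in each iteration. Later methods verify the existence of feasible points [7,8], restrict the right-hand side [11], or use an improvement function [16]. These works are the closest to ours. They all treat $m=1$ and add subproblems to the basic scheme or reformulate it.

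For several objectives, limits of the enclosures are studied in [5] and quality measures in [19]. The iteration bound in [6] counts globally solved scalarizations, and the bounds in [20] concern a breadth-first Lipschitz method. The survey [3] also describes pseudo enclosures, whose upper bounds refer to a relaxed feasible set. We know of no termination theorem or iteration bound for the method of [4] on constrained problems when feasible points come only from midpoint tests.

We prove two results of this kind. Both keep the node selection, branching and termination criterion of [4], and both accept only exactly feasible points.

- Theorem 4.3 leaves the lower bounds unaltered as well. For $C^{1,1}$ data it gives termination for almost every perturbed problem whose weakly efficient points are interior to $X$ and satisfy MFCQ, provided the initial upper bound is rational.
- Theorem 5.4 subtracts a parameter-free term from the lower bounds. It gives termination for every problem with Lipschitz objectives whose feasible set has at worst polynomial cusps. Under an accuracy condition on the lower bounds it also bounds the number of iterations. Proposition 5.5 gives a matching lower bound for Lipschitz lower bounds under MFCQ.

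Several objectives cause a difficulty that is absent for $m=1$. The point at which the method searches depends on the midpoints found earlier, so it can be locked to the bisection grid however that grid is moved (Proposition 3.3).

Some of our tools have a long history. The perturbation model is in the spirit of Spingarn and Rockafellar [17]. Giving large boxes extra priority is familiar from DIRECT [10]. Integral bounds of the type we obtain, together with the counting arguments behind them, are known for box-constrained Lipschitz optimization with one objective [1,9,21].

Section 2 states the algorithm, and Sect. 3 analyzes its nonterminating runs. Sections 4 and 5 prove the two main theorems. Section 6 shows by examples why their hypotheses are needed, and Sect. 7 contains final remarks.

## 2 Preliminaries

Inequalities between vectors are componentwise, and $e$ is the all ones vector. Distances and Lipschitz constants refer to maximum norms. By $Q(x,\rho)$ we denote the closed cube with center $x$ and radius $\rho$.

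A point $x\in M$ is *weakly efficient* if no $x'\in M$ satisfies $f(x')<f(x)$. For $g$ of class $C^1$ near $X$, *MFCQ* holds at $x\in M$ if all constraints active at $x$, including the bounds defining $X$, have a negative derivative in a common direction.

### 2.1 Boxes and lower bounds

From now on a *box* is a set obtained from $X$ by repeatedly halving a longest edge. We write $h(B)$ for the length of a longest edge of $B$.

**Lemma 2.1**

*(a) If $B'$ is a half of $B$, then every edge of $B'$ that has been halved at least once has length at least $h(B)/2$.*

*(b) Let $S$ be measurable and $\rho>0$. A bisection tree contains $O(\operatorname{vol}(S)\rho^{-n})$ boxes $B\subseteq S$ with $\rho/2<h(B)\le\rho$. The constant depends only on $X$.*

**Proof** When the edge in (a) was last halved, it was a longest edge of a box containing $B$. This shows (a), and hence $\operatorname{vol}(B)\ge c\,h(B)^n$ with some $c=c(X)>0$. Any $n$ consecutive bisections reduce $h$ by a factor of at least two. Thus almost every point lies in at most $n$ of the boxes in (b), and comparing volumes yields the assertion. □

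A *lower bounding procedure* assigns to each box $B$ a vector $\ell(B)\in(\mathbb R\cup\{+\infty\})^m$ with $\ell(B)\le f(x)$ for all $x\in M\cap B$. This is the ideal point estimate of [4]. The procedure is *exact* if $\ell_j(B)=\inf_{M\cap B}f_j$ for all $j$ and $B$.

As in [4, Definition 8.1], it is *convergent* if the following holds for all nested boxes $B_\nu$ shrinking to a point $\tilde x$. If $\tilde x\in M$, then $\ell(B_\nu)\to f(\tilde x)$. Otherwise all entries of $\ell(B_\nu)$ tend to $+\infty$.

### 2.2 Local upper bounds and the algorithm

Let $Z=[\underline z,\overline z]$ satisfy $f(M)\subseteq\operatorname{int}Z$. The algorithm maintains a finite set $\mathcal F\subseteq f(M)$. Updating $\mathcal F$ with $f(x)$ means inserting this point and deleting all dominated points. Put

$$U(\mathcal F)=\{p\in Z\mid \text{no } q\in\mathcal F \text{ satisfies } q<p\}.$$

An update with $f(x)$ removes exactly the points $p>f(x)$ from $U(\mathcal F)$.

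The maximal elements of the compact set $U(\mathcal F)$ form the set $\operatorname{lub}(\mathcal F)$ of *local upper bounds* [13]. Maximality implies

$$p_j\in\{\overline z_j\}\cup\{q_j\mid q\in\mathcal F\}\quad\text{for all } p\in\operatorname{lub}(\mathcal F)\text{ and all } j. \tag{1}$$

We define the *gap* of $y\in(\mathbb R\cup\{+\infty\})^m$ by

$$\gamma(y)=\max_{p\in\operatorname{lub}(\mathcal F)}\min_j\,(p_j-y_j)=\max_{p\in U(\mathcal F)}\min_j\,(p_j-y_j).$$

It always refers to the current set $\mathcal F$.

**Algorithm 1** (the method of [4] with midpoint tests)

1. Put $\mathcal L=\{X\}$ and $\mathcal F=\emptyset$.
2. Select $B\in\mathcal L$ with maximal $\gamma(\ell(B))$.
3. Halve $B$ along a longest edge, and replace $B$ in $\mathcal L$ by its two halves.
4. For each half, if its midpoint $z$ lies in $M$, update $\mathcal F$ with $f(z)$.
5. Discard boxes from $\mathcal L$. A box $B'$ may be discarded only if $\gamma(f(x))<0$ for all $x\in M\cap B'$.
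6. Stop if $\gamma(\ell(B'))<\varepsilon$ for all $B'\in\mathcal L$. Otherwise go to Step 2.

When the maximum in Step 2 is nonnegative, it equals the enclosure width used in [4]. Hence Steps 2 and 6 are the node selection rule and termination criterion of that paper. All discarding tests of [4] obey the restriction in Step 5. It does not matter whether the midpoint of an immediately discarded half is tested, since such a point cannot change $\mathcal F$.

On termination, $\mathcal F$ consists of $\varepsilon$-nondominated points and the enclosure has width below $\varepsilon$ [4, Sect. 7]. Unless stated otherwise, our results hold for arbitrary tie-breaking and arbitrary admissible discarding.

## 3 Runs that do not terminate

We first collect the properties of the gap on which all later arguments rest.

**Lemma 3.1**

*(a) If $y'\le y+te$ with $t\in\mathbb R$, then $\gamma(y')\ge\gamma(y)-t$.*

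*(b) The function $\gamma$ does not increase during a run. After an update with $f(z)$ we have $\gamma(f(z))\le0$.*

*(c) Every $x\in M$ with $\gamma(f(x))\ge0$ lies in a box of $\mathcal L$.*

*(d) When a box $B\ne X$ is selected, $\gamma(\ell(B))\ge\varepsilon$ holds, and $\gamma(\ell(B))\ge\gamma(f(x))$ for all $x\in M$.*

**Proof** Parts (a) and (b) follow from the definition of $\gamma$ and the effect of an update on $U(\mathcal F)$. In (c), part (b) shows that $\gamma(f(x))\ge0$ held at all earlier times, so no box containing $x$ has been discarded.

The first inequality in (d) holds because the algorithm has not stopped. The second is then clear if $\gamma(f(x))<0$. Otherwise $x$ lies in some $B'\in\mathcal L$, and $\gamma(f(x))\le\gamma(\ell(B'))\le\gamma(\ell(B))$. □

### 3.1 Limit points of a nonterminating run

A *branch* is an infinite sequence $X=B_0\supseteq B_1\supseteq\cdots$ of selected boxes, each a half of its predecessor. It shrinks to a point, its *limit*. Such limits are related to the scalarizations of Pascoletti and Serafini [14],

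$$\min_{x\in M}\ \max_j\,(f_j(x)-p_j). \tag{$P(p)$}$$

**Proposition 3.2** *Let $\ell$ be convergent, and allow Step 4 to test an arbitrary point of each half. In a nonterminating run only finitely many tests succeed, so $\mathcal F$ is eventually constant. Moreover, the run contains a branch, and the limit of every branch solves $P(p)$ for a local upper bound $p$ of the final set $\mathcal F$.*

**Proof** Let $\mathcal S$ be an infinite set of selected boxes. Starting from $X$, we can always pass to a half with infinitely many descendants in $\mathcal S$. This produces a branch each of whose boxes contains members of $\mathcal S$.

Let $(B_\nu)$ be any branch, with limit $\tilde x$. Lemma 3.1(d) gives $\ell(B_\nu)\le\overline z$ for $\nu\ge1$. Hence $\tilde x\in M$ and $\ell(B_\nu)\to f(\tilde x)$. For the gap function at any fixed time, parts (b) and (d) yield $\gamma(\ell(B_\nu))\ge\varepsilon$ for all large $\nu$. Since $\gamma$ is continuous on $\mathbb R^m$,

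$$\gamma(f(\tilde x))\ge\varepsilon\quad\text{at all times.} \tag{2}$$

Suppose that infinitely many tests succeed, and let $\mathcal S$ consist of the boxes selected in the corresponding iterations. The limit $\tilde x$ of the resulting branch has successfully tested points $z$ arbitrarily close to it. One of them satisfies $f(z)\le f(\tilde x)+\frac\varepsilon2e$. After the update with $f(z)$, Lemma 3.1(a) and (b) give $\gamma(f(\tilde x))\le\varepsilon/2$, contradicting (2).

Now let $\gamma$ belong to the final set $\mathcal F$. Passing to the limit in Lemma 3.1(d) shows that $\tilde x$ maximizes $\gamma\circ f$ on $M$. Choose $p\in\operatorname{lub}(\mathcal F)$ attaining $\gamma(f(\tilde x))$. Then every $x\in M$ satisfies

$$\min_j(p_j-f_j(\tilde x))=\gamma(f(\tilde x))\ge\gamma(f(x))\ge\min_j(p_j-f_j(x)).\qquad □$$

Proposition 3.2 contains [4, Theorem 8.5], because an oracle succeeds on all small boxes of a branch. It also shows that the oracle need only succeed infinitely often along those branches whose limit is weakly efficient.

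### 3.2 An obstruction caused by several objectives

For $m=1$ the solutions of $P(p)$ do not depend on $p$. For $m\ge2$ they do, and by (1) the point $p$ is built from earlier midpoints. The limit of a branch can therefore follow the grid when $X$ is moved.

**Proposition 3.3** *Put $u(x)=x_2+100x_3$ and consider*

$$\min\begin{pmatrix}5x_1+x_3\\5x_1-2x_3\end{pmatrix}\quad\text{s.t.}\quad \pm\tfrac52\tanh u(x)\le x_1\le4,\quad -\tfrac12\le x_2\le\tfrac12,\quad -3\le x_3\le5 .$$

*Let $\underline x$ and $\overline x$ be any points within distance $1/400$ of $(-1,-1,-5)$ and $(7,1,7)$, respectively. Then $M\subseteq\operatorname{int}X$ and MFCQ holds on $M$, but Algorithm 1 with exact lower bounds does not terminate for any $\varepsilon\le18$.*

**Proof** The inclusion is clear. The two nonlinear constraints are simultaneously active only where $x_1=u(x)=0$, and the bounds on $x_3$ are inactive there. Neither is active where $x_1=4$. It follows that the active gradients are always linearly independent, which implies MFCQ.

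By concavity, $\frac52\tanh s\ge\min\{s,\frac{12}5\}$ for $s\ge0$. Hence

$$x\in M,\ x_1<\tfrac{12}5\quad\Longrightarrow\quad |u(x)|\le x_1\ \text{ and }\ |x_3|<0.03. \tag{3}$$

All other feasible points satisfy $f(x)\ge2e$. So $f\ge-e$ on $M$, and $f_j(x)\le1$ for some $j$ forces $0\le x_1<\frac12$.

Put $H=\overline x_3-\underline x_3$ and $t=\underline x_3+\frac5{12}H$. Then $|t|\le1/400$, and $\tilde x=(0,-100t,t)$ is feasible.

The first iteration halves the third edge. It finds feasible midpoints $z^-\approx(3,0,-2)$ and $z^+\approx(3,0,4)$ with equal first coordinates, where $\approx$ means equality up to $1/400$. The local upper bounds become $(f_1(z^-),\overline z_2)$, $(\overline z_1,f_2(z^+))$ and

$$p=(f_1(z^+),f_2(z^-))=f(\tilde x)+\tau e,\qquad \tau=5z_1^++H/3>18 .$$

We show by induction that no later test succeeds. Then $\gamma(f(\tilde x))>18$ at all times, and Lemma 3.1(c) rules out termination.

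Let $B\ne X$ be selected while $\mathcal F=\{f(z^-),f(z^+)\}$, and put $h=h(B)$. Since $\ell(B)\ge-e$, the first two local upper bounds give values below $15$ in the definition of $\gamma(\ell(B))$. Lemma 3.1(d) therefore yields $\ell(B)\le p-\tau e=f(\tilde x)$. Thus there are $x',x''\in M\cap B$ with

$$x_3'\le t-5x_1',\qquad x_3''\ge t+\tfrac52x_1'' ,$$

and both have their first coordinate in $[0,\frac12)$. By (3) we obtain $x_2''\le-100t\le x_2'$. Moreover, $5x_1'\le x_3''-x_3'\le h$.

Let $z$ be the midpoint of a half of $B$. Then $z_1\le2h$ and $|z_2+100t|\le h$. The first edge of $B$ contains $x_1'$, which leaves two cases.

- It is the full edge of $X$. Then it is the edge being halved, and $z_1\approx1$ or $z_1\approx5$.
- It is the lower half of that edge or lies in its lowest quarter. Then $z_1\le2+1/400$.

If $z$ were feasible, we would thus have $z_1<\frac{12}5$, and (3) would give

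$$100\,|z_3-t|\le|u(z)|+|z_2+100t|\le3h .$$

On the other hand, the third edge of the half has length $2^{-d}H\ge h/2$ for some $d\ge1$. The number $2^{d+1}(z_3-\underline x_3)/H$ is an integer, while $2^{d+1}(t-\underline x_3)/H=5\cdot2^{d-1}/3$. Hence $|z_3-t|\ge2^{-d-1}H/3\ge h/12$, a contradiction. □

## 4 Termination for almost every problem

We now keep $X$ fixed and perturb the data. For $C\in\mathbb R^{m\times n}$ with rows $C_j$ and for $b\in\mathbb R^r$, consider

$$\min\ f(x)+Cx\quad\text{s.t.}\quad g(x)\le b,\ x\in X. \tag{$MOP(C,b)$}$$

The first lemma confines the possible limits of branches to a null set.

**Lemma 4.1** *There is a Lebesgue null set $N\subseteq\mathbb R^n$, depending only on $X$, with the following property. Let $X=B_0\supseteq B_1\supseteq\cdots$ be successive halves shrinking to a point $\tilde x\notin N$. If $\tilde x$ is feasible and satisfies MFCQ, then infinitely many $B_\nu$ have a feasible midpoint.*

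**Proof** Let $h_0$ be the length of a shortest edge of $X$. Let $\sigma_i\in(h_0/2,h_0]$ arise from the length of the $i$th edge by repeated halving. For $s\in\mathbb N$, consider the first box of the sequence with $h(B_\nu)\le2^{-s}h_0$. Only edges longer than $2^{-s}h_0$ have been halved before it, so its edges have the lengths $2^{-s}\sigma_i$. Let $z^s$ be its midpoint.

Let $\theta^s_i(x)$ be the fractional part of $2^s(x_i-\underline x_i)/\sigma_i$. Whenever $\theta^s(\tilde x)\in(0,1)^n$, we have

$$2^s(z^s_i-\tilde x_i)=\sigma_i\big(\tfrac12-\theta_i^s(\tilde x)\big).$$

The binary digits of a uniformly distributed point of $[0,1]^n$ are independent and uniform. So almost surely every finite block of digit vectors occurs infinitely often. Consequently, for all $x$ outside a null set $N$, every point of $(0,1)^n$ is a cluster point of $(\theta^s(x))$.

Scale an MFCQ direction $d$ at $\tilde x$ so that $|d_i|<\sigma_i/2$ for all $i$. Along a subsequence we then have $2^s(z^s-\tilde x)\to d$. A first order expansion of the active constraints and continuity of the others show that these $z^s$ are eventually feasible. □

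For $m\ge2$ the weakly efficient set is typically a continuum and may well meet $N$. By Proposition 3.2, however, only countably many scalarizations matter. Their reference points move with $C$, and the next lemma lets us handle this dependence.

**Lemma 4.2** *Let $V\subseteq\mathbb R^s$ be open, and let $A:V\to\mathbb R^{s\times d}$ and $a:V\to\mathbb R^s$ be locally Lipschitz. Let $W\subseteq V$ be a null set on which $A$ has rank $s$. Then*

$$\{\theta\in\mathbb R^d\mid A(v)\theta=a(v)\text{ for some }v\in W\}$$

*is a null set.*

**Proof** Cover $W$ by finitely many open sets, on each of which a fixed $s\times s$ submatrix of $A$ is invertible. On such a set the system determines $s$ coordinates of $\theta$ as a locally Lipschitz function of $v$ and the remaining coordinates $\theta'\in\mathbb R^{d-s}$. The map $(v,\theta')\mapsto\theta$ is locally Lipschitz between spaces of dimension $d$. It therefore maps subsets of the null set $W\times\mathbb R^{d-s}$ to null sets. □

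**Theorem 4.3** *Let $f$ and $g$ have locally Lipschitz derivatives near $X$. Then there is a null set $\mathcal N\subseteq\mathbb R^{m\times n}\times\mathbb R^r$, depending only on $f$, $g$ and $X$, with the following property.*

*Let $(C,b)\notin\mathcal N$, and let every weakly efficient point of $MOP(C,b)$ lie in $\operatorname{int}X$ and satisfy MFCQ. Then Algorithm 1 terminates on $MOP(C,b)$ for every $\varepsilon>0$, every convergent lower bounding procedure and every admissible $Z$ with $\overline z\in\mathbb Q^m$.*

**Proof** Consider a nonterminating run for parameters $(C,b)$ whose weakly efficient points are interior and satisfy MFCQ. Let $x$ be the limit of a branch and $p$ the local upper bound from Proposition 3.2. As a solution of $P(p)$, the point $x$ is weakly efficient.

Let $I$ be the set of constraints active at $x$. Only finitely many midpoints along the branch are feasible. Hence $I\ne\emptyset$, and $x\in N$ by Lemma 4.1.

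By (1) we can write $p_j=\pi_j+C_jz^j$, where $(\pi_j,z^j)$ belongs to

$$(\mathbb Q\times\{0\})\ \cup\ \{(f_j(z),z)\mid z\text{ is the midpoint of a box}\}.$$

This set is countable and does not depend on $(C,b)$.

Apply the Fritz John conditions to the epigraph formulation of $P(p)$. By MFCQ the multipliers of the objectives cannot all vanish. Let $J$ be their support. We obtain $\lambda_j>0$ for $j\in J$, with $\sum_{j\in J}\lambda_j=1$, and $\mu\in\mathbb R^I$ such that

$$b_i=g_i(x),\qquad i\in I, \tag{4}$$

$$\sum_{j\in J}\lambda_jC_j^\top=-\sum_{j\in J}\lambda_j\nabla f_j(x)-\sum_{i\in I}\mu_i\nabla g_i(x), \tag{5}$$

$$C_j(x-z^j)-C_k(x-z^k)=f_k(x)-\pi_k-f_j(x)+\pi_j,\qquad j,k\in J. \tag{6}$$

Equation (6) says that all objectives in $J$ attain the maximum in $P(p)$.

There are countably many choices of $I\ne\emptyset$, $J\ne\emptyset$ and $(\pi_j,z^j)_{j\in J}$. Fix one. It suffices to show that the parameters $(C,b)$ for which (4)–(6) have such a solution with $x\in N\cap\operatorname{int}X$ form a null set. Then $\mathcal N$ can be taken as the union of these sets. Fix $i\in I$.

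*Case 1: $x=z^j$ for some $j\in J$.* Then $(C,b)$ lies in the hyperplane $b_i=g_i(z^j)$.

*Case 2: $x$ lies strictly between two distinct points $z^j$ and $z^k$ with $j,k\in J$.* Write $x=z^j+t(z^k-z^j)$. Keep only equation (4) for $i$ and equation (6) for $(j,k)$. Since $x\ne z^j$, this is a linear system of rank two in $(C,b)$, and it depends only on the scalar $t$. Introduce a dummy variable $t'$ and apply Lemma 4.2 with $v=(t,t')$ and $W\subseteq\{t'=0\}$.

*Case 3: neither of the above.* Fix $k\in J$ and use (6) for $j\in J\setminus\{k\}$. Then (4)–(6) are $s=|I|+n+|J|-1$ linear equations in $(C,b)$. Their coefficients and right-hand sides are locally Lipschitz in

$$v=\big(x,(\lambda_j)_{j\in J\setminus\{k\}},\mu\big)\in\mathbb R^s.$$

The condition $x\in N$ restricts $v$ to a null set. By Lemma 4.2 it remains to show that the equations are linearly independent.

Consider a vanishing linear combination of their left-hand sides. The coefficients of (4) are zero, since $b$ occurs nowhere else. Let $\xi\in\mathbb R^n$ be the coefficients of (5) and $\alpha_j$ those of (6), and put $\alpha_k=-\sum_{j\ne k}\alpha_j$. Comparing the coefficients of each $C_j$ gives

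$$\lambda_j\xi+\alpha_j(x-z^j)=0\quad(j\in J),\qquad\sum_{j\in J}\alpha_j=0 .$$

Suppose $\xi\ne0$. Then no $\alpha_j$ vanishes, and $z^j=x+(\lambda_j/\alpha_j)\xi$. The $\alpha_j$ sum to zero, so both signs occur and we are in Case 2. Hence $\xi=0$. Since Case 1 is excluded, all $\alpha_j$ vanish as well. □

For smoother constraints no constraint qualification has to be assumed.

**Corollary 4.4** *Let $g$ in addition be of class $C^n$ near $X$. Then the conclusion of Theorem 4.3 holds for almost every $(C,b)$ for which the feasible set lies in $\operatorname{int}X$.*

**Proof** By Sard's theorem, for almost every $b$ and all nonempty $I$, the vector $(b_i)_{i\in I}$ is a regular value of $(g_i)_{i\in I}$. For such $b$ the active gradients are linearly independent at every feasible point, so MFCQ holds. □

The interiority condition can always be arranged by enlarging $X$ and including the original bounds in $g$. Their right-hand sides are then perturbed too.

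## 5 Damped lower bounds and the number of iterations

We next remove the exceptional set and obtain a rate. Put

$$\omega(h)=\frac{\varepsilon}{2+\max\{0,\log_2(\varepsilon/h)\}},\qquad \ell_\varepsilon(B)=\ell(B)-\omega(h(B))\,e .$$

The function $\omega$ is nondecreasing, bounded by $\varepsilon/2$, and tends to zero with $h$. Thus the *damped* procedure $\ell_\varepsilon$ is a lower bounding procedure, and it is convergent if $\ell$ is. It is a valid input for the method of [4] and uses no constants of the problem.

### 5.1 Regularity conditions

The analysis uses the following conditions, with constants $L\ge1$, $\rho_0>0$ and $\beta\in(0,1]$.

**Assumption 5.1**

(i) The function $f$ is $L$-Lipschitz on $X$, and $M\neq\emptyset$.

(ii) For all $x\in M$ and $0<\rho\le\rho_0$, the set $M\cap Q(x,L\rho^\beta)$ contains a cube of radius $\rho$.

(iii) For each box $B$ with $\ell(B)\le\overline z$ there is an $x\in M$ with $\operatorname{dist}(x,B)\le Lh(B)^\beta$ and $f(x)\le\ell(B)+Lh(B)^\beta e$.

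For $M=\emptyset$ and convergent $\ell$, termination already follows from Proposition 3.2.

We say that $\ell$ is of *first order* if there is an $L'$ such that $\ell(B)\le\overline z$ implies $f\le\ell(B)+L'h(B)e$ and $g\le L'h(B)e$ on $B$. For Lipschitz $f$ and $g$, this holds for every relaxation by underestimators with error $O(h(B))$. It also holds for the *Lipschitz lower bounds*

$$\ell(B)=\begin{cases}f(z)-\Lambda h(B)e&\text{if } g(z)\le\Lambda h(B)e,\\ +\infty\, e&\text{otherwise,}\end{cases} \tag{7}$$

where $z$ is the midpoint of $B$ and $\Lambda>0$ is a Lipschitz constant of $f$ and $g$.

**Lemma 5.2** *Let $f$ be Lipschitz and $M\ne\emptyset$. In each of the following cases Assumption 5.1(i) and (ii) hold, and so does (iii) if $\ell$ is of first order.*

*(a) The function $g$ is $C^1$ near $X$ and MFCQ holds on $M$. Here $\beta=1$.*

*(b) The function $g$ is real analytic near $X$ and $M=\operatorname{cl}\operatorname{int}M$. Here $\beta$ is some number in $(0,1]$.*

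**Proof** Let $G$ be the maximum of all constraint functions, including the bounds of $X$, and put $G^+=\max\{G,0\}$. The function $G$ is Lipschitz near $X$. We establish (ii) and the error bound

$$\operatorname{dist}(x,M)=O\big(G^+(x)^\beta\big),\qquad x\in X. \tag{8}$$

Condition (iii) then follows by choosing a point of $M$ nearest to the midpoint of $B$.

(a) An MFCQ direction at a feasible point decreases the constraints active there at a uniform rate in a neighborhood, while the other constraints stay negative. By compactness there are $c,t_0>0$ and a neighborhood $V$ of $M$ such that each $x\in V$ has a unit vector $d$ with

$$G(x+td)\le G^+(x)-ct,\qquad 0\le t\le t_0 .$$

For $x\in M$, a cube around $x+td$ with radius proportional to $t$ is therefore feasible. This is (ii). The choice $t=G^+(x)/c$ gives (8) near $M$. On the rest of $X$, the function $G$ is bounded away from zero.

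(b) We use two results on subanalytic sets. The Łojasiewicz inequality [2, Theorem 6.4] concerns continuous subanalytic functions $\phi,\psi$ on a compact subanalytic set with $\phi^{-1}(0)\subseteq\psi^{-1}(0)$. It gives $|\phi|\ge c|\psi|^\kappa$ for some $c,\kappa>0$. With $\phi=G^+$ and $\psi=\operatorname{dist}(\cdot,M)$ we obtain (8).

By [15, Theorem 6.4], every bounded open subanalytic set $E$ admits constants $c,\kappa,D>0$ with the following property. For each $x\in\operatorname{cl}E$ there is a polynomial curve $\eta$ of degree at most $D$ with $\eta(0)=x$ and $\operatorname{dist}(\eta(t),\mathbb R^n\setminus E)\ge ct^\kappa$ on $[0,1]$.

For $E=\operatorname{int}M$ these curves stay in $X$ and have bounded degree, so they share a Lipschitz constant. This gives (ii) with exponent $1/\kappa$. Finally, take for $\beta$ the minimum of $1$ and the two exponents, and adjust $L$ and $\rho_0$. □

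### 5.2 Upper bounds on the number of iterations

Let $i\ge0$ be the least integer for which $\delta=2^{-i}\varepsilon$ satisfies

$$\delta\le\rho_0\qquad\text{and}\qquad 2L^2\delta^\beta(i+3)^2\le\varepsilon .$$

Then

$$2L^2\delta^\beta<\frac{\varepsilon}{(i+2)(i+3)}=\omega(\delta)-\omega(\delta/2). \tag{9}$$

The algorithm does not know $\delta$. Nevertheless, damping keeps it from refining accurately bounded boxes beyond this scale.

**Lemma 5.3** *Let Assumption 5.1(i) and (ii) hold. Let $B\ne X$ be a box with $h(B)\le\delta/2$ and $f(x)\le\ell(B)+L\delta^\beta e$ for some $x\in M$. Then Algorithm 1 with $\ell_\varepsilon$ never selects $B$.*

**Proof** Suppose that $B$ is selected, and put $w=\gamma(\ell_\varepsilon(B))\ge\varepsilon$. By (ii) there is a cube $Q=Q(x^\circ,\delta)\subseteq M\cap Q(x,L\delta^\beta)$. Every $x'\in Q$ satisfies

$$f(x')\le\ell_\varepsilon(B)+\big(\omega(\delta/2)+2L^2\delta^\beta\big)e .$$

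Lemma 3.1(a) and (9) give

$$\gamma(f(x'))>w-\omega(\delta)>0\qquad\text{for all }x'\in Q. \tag{10}$$

By Lemma 3.1(c), the point $x^\circ$ lies in a box $B'\in\mathcal L$. Since $\ell_\varepsilon(B')\le f(x^\circ)-\omega(h(B'))e$, the selection rule and (10) yield

$$w\ge\gamma(\ell_\varepsilon(B'))>w-\omega(\delta)+\omega(h(B')).$$

Hence $h(B')<\delta$, and so $B'\subseteq Q$. The midpoint $z$ of $B'$ is therefore feasible. It was tested when $B'$ was created, so $\gamma(f(z))\le0$. This contradicts (10). □

To state the bound we use the merit function

$$\Delta(x)=\max_{x'\in M}\min_j\,\big(f_j(x)-f_j(x')\big),\qquad x\in M,$$

see [18]. It is nonnegative and $L$-Lipschitz, and it vanishes exactly at the weakly efficient points.

**Theorem 5.4** *Let Assumption 5.1(i) and (ii) hold, and let $\ell$ be convergent. Then Algorithm 1 with $\ell_\varepsilon$ terminates for every $\varepsilon>0$.*

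*If (iii) holds as well, then for $\varepsilon\le\min\{\rho_0,\frac12\}$ its number of iterations satisfies*

$$T(\varepsilon)=O\Big(\big(\varepsilon^{-1}\log^2(1/\varepsilon)\big)^{n/\beta}\Big).$$

*If moreover $\beta=1$, then*

$$T(\varepsilon)=O\left(\int_M\frac{dx}{(\Delta(x)+\varepsilon)^n}\right)=O(\varepsilon^{-n}). \tag{11}$$

*The implied constants depend on the problem and on $L,\rho_0,\beta$, but not on $\varepsilon$.*

**Proof** By Proposition 3.2, a nonterminating run would contain a branch $(B_\nu)$ with a feasible limit $\tilde x$. Since $\ell(B_\nu)\to f(\tilde x)$, the boxes $B_\nu$ with large $\nu$ would contradict Lemma 5.3.

Now assume (iii). A selected box $B\ne X$ satisfies $\gamma(\ell(B))\ge\varepsilon/2$, and hence $\ell(B)\le\overline z$. By (iii) and Lemma 5.3 we get $h(B)>\delta/2$. Summing Lemma 2.1(b) over dyadic scales gives $T(\varepsilon)=O(\delta^{-n})$.

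Since $(i+3)^2=O(2^{i\beta/2})$, the definition of $i$ yields $i=O(\log(1/\varepsilon))$. Moreover, either $\delta=\varepsilon$, or minimality of $i$ gives $2L^2(2\delta)^\beta(i+2)^2>\varepsilon$. This proves the first bound.

For $\beta=1$ the integer $i$ does not depend on $\varepsilon$. So every selected box $B\ne X$ satisfies $\varepsilon=O(h)$, where $h=h(B)$. Let $w=\gamma(\ell_\varepsilon(B))$ at the time of selection, and take $x$ from (iii). Let $x'\in M$ attain the maximum defining $\Delta(x)$. Then

$$f(x')\le f(x)-\Delta(x)e\le\ell_\varepsilon(B)+\big(Lh+\tfrac\varepsilon2-\Delta(x)\big)e .$$

Lemma 3.1(a) and (d) give

$$w\ge\gamma(f(x'))\ge w-Lh-\tfrac\varepsilon2+\Delta(x),$$

and therefore $\Delta(x)=O(h)$.

By (ii) there is a cube $Q_B\subseteq M\cap Q(x,Lh)$ of radius $\min\{h,\rho_0\}$. For some $c>0$ independent of $B$ and $\varepsilon$, we have $\operatorname{vol}(Q_B)\ge ch^n$, and $h\ge c(\Delta+\varepsilon)$ on $Q_B$. Summing over the selected boxes $B\ne X$ gives

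$$T(\varepsilon)-1\le\frac1c\int_M\ \sum_{B:\ y\in Q_B}h(B)^{-n}\,dy .$$

Fix $y\in M$. The boxes in the sum with $\rho/2<h(B)\le\rho$ lie in $Q(y,(2L+1)\rho)$, so there are $O(1)$ of them by Lemma 2.1(b). All boxes in the sum satisfy $h(B)\ge c(\Delta(y)+\varepsilon)$. Summing over dyadic scales, we see that the integrand is $O((\Delta(y)+\varepsilon)^{-n})$. Finally, the integral in (11) is bounded away from zero, which absorbs the additive $1$. □

### 5.3 A matching lower bound

We compare (11) with runs that may use any node selection rule and may obtain any finite number of feasible points free of charge. *Singleton discarding* means that $B$ is discarded only if $\gamma(\ell(B))<0$, as in [4, Corollary 5.10].

**Proposition 5.5** *Let $c>0$ satisfy $\ell(B)\le f(x)-c\,h(B)e$ for all boxes $B$ and all $x\in M\cap B$. Let $f+\varepsilon e\le\overline z$ on $M$. Then every such run with singleton discarding that meets the criterion of Step 6 after $T$ bisections satisfies*

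$$T+1\ge c^n\int_M\frac{dx}{(\Delta(x)+\varepsilon)^n}.$$

**Proof** The $T+1$ leaves of the bisection tree cover $X$. For the final set $\mathcal F$, each leaf $B$ satisfies $\gamma(\ell(B))<\varepsilon$.

Let $x\in M\cap B$ and put $y=f(x)+(\varepsilon-ch(B))e$. Then $\gamma(y)<0$ and $y\le\overline z$. The componentwise maximum of $y$ and $\underline z$ therefore lies in $Z\setminus U(\mathcal F)$, so it strictly exceeds some $q\in\mathcal F$. Since $q>\underline z$, it follows that $q<y$.

This shows $\Delta(x)+\varepsilon>ch(B)$. As $\operatorname{vol}(B)\le h(B)^n$, each leaf contributes at most $c^{-n}$ to the integral. □

The bounds (7) are convergent, of first order, and satisfy the hypothesis with $c=\Lambda/2$. Together with Lemma 5.2(a) and Theorem 5.4 this gives the following.

**Corollary 5.6** *Let $f$ be Lipschitz, let $g$ be $C^1$ near $X$, and let MFCQ hold on $M\ne\emptyset$. Let $\ell$ be given by (7). Then, as $\varepsilon\to0$, Algorithm 1 with $\ell_\varepsilon$ needs $O\big(\int_M(\Delta+\varepsilon)^{-n}dx\big)$ iterations. Every run with $\ell$ and singleton discarding needs at least this order, whatever its feasibility oracle and node selection rule.*

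## 6 Illustrations of the hypotheses

The examples in this section have $m=1$ and a unique minimal point $\tilde x$. With exact lower bounds, Lemma 3.1(d) shows that every selected box contains $\tilde x$. The algorithm then fails to terminate for small $\varepsilon$ if the midpoints that can pass the test form a finite set not containing $\tilde x$. Throughout, $z$ is the midpoint of a half of a selected box $B$, and $h=h(B)$.

**Example 6.1** Let $X=[0,1]^2$.

(a) For $\Lambda>0$, minimize $\Lambda x_1$ subject to $\pm30(x_2-\frac13)\le x_1-\frac13$ and $x_1\le\frac23$. Here $\tilde x=(\frac13,\frac13)$. We have $|z_2-\frac13|\ge h/12$, so feasibility of $z$ requires $z_1-\frac13\ge\frac52h$. But $z_1-\frac13\le h$, and no test succeeds. This remains true after small linear perturbations of the objective. Hence Theorem 4.3 fails if only $C$ is perturbed.

If the exact bounds are decreased by at most $\Lambda h(B)$, each selected box still contains a point with $x_1\le\frac13+h$. Then $z_1-\frac13\le2h$, and again no test succeeds. Hence no fixed multiple of $h$ can replace $\omega$ in Theorem 5.4.

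(b) For $0<b<1$, minimize $-x_1$ subject to $x_1+4x_2\le b$. Here $\tilde x=(b,0)$. We have $z_1>b-h$ and $z_2\ge h/4$, so $z$ is infeasible. This also survives small linear perturbations of the objective. Hence the interiority condition in Theorem 4.3 cannot be dropped.

Lipschitz continuity of the derivatives entered Theorem 4.3 only through Lemma 4.2. It cannot be relaxed to Hölder continuity, even for convex problems.

**Proposition 6.2** *For every $\alpha\in(0,1)$, Theorem 4.3 fails for some convex $f\in C^{1,\alpha}(\mathbb R^3)$ and some linear $g$.*

**Proof** Choose a power of two $R\ge4$ with $\log(R-2)/\log R\ge\alpha$. Let $\mathcal C\subseteq[0,1]$ be the Cantor set of numbers whose digits in base $R$ all lie in $\{1,\dots,R-2\}$.

Each $t\in\mathcal C$ satisfies $\operatorname{dist}(t,R^{-j}\mathbb Z)\ge R^{-j-1}$ for all $j\ge0$. Taking the least $j$ with $R^j\ge2^s$ gives

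$$\operatorname{dist}(t,2^{-s}\mathbb Z)\ge R^{-2}2^{-s},\qquad s=0,1,2,\dots \tag{12}$$

Let $\psi$ be the distribution function of the measure on $\mathcal C$ with independent uniform digits. An interval of length $R^{-j}$ has mass at most $2(R-2)^{-j}$, so $\psi$ is $\alpha$-Hölder. Let $\varphi$ be an antiderivative of $\psi$.

Put $K=16R^2$ and $X=[-4K,4K]^3$, and consider

$$\min\ x_1+\varphi(x_3)+c^\top x\quad\text{s.t.}\quad x_2+Kx_3-x_1\le b_1,\quad -x_2-Kx_3-x_1\le b_2,$$

together with six constraints $\pm x_i\le b_{i,\pm}$. Restrict the parameters to the open set given by

$$|c_1|,|c_2|<\tfrac12,\qquad 0<Kc_2-c_3<1,\qquad |b_1|,|b_2|<1,\qquad 2K<b_{i,\pm}<3K .$$

The feasible set lies in $\operatorname{int}X$ and has the Slater point $(2,0,0)$, so MFCQ holds on it.

In terms of $x_3$ and the slacks $s_1,s_2\ge0$ of the first two constraints, the objective equals a constant plus

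$$\tfrac12(1+c_1-c_2)s_1+\tfrac12(1+c_1+c_2)s_2+\varphi(x_3)-(Kc_2-c_3)x_3 .$$

This expression is minimal exactly when $s_1=s_2=0$ and $\psi(x_3)=Kc_2-c_3$. Such points satisfy the six remaining constraints.

The function $\psi$ is nondecreasing and takes only countably many values outside $\mathcal C$, and $\mathcal C$ contains no interval. So for almost all parameters the minimal point $\tilde x$ is unique and has $\tilde x_3\in\mathcal C$.

If $z$ is feasible, then $|(z_2-\tilde x_2)+K(z_3-\tilde x_3)|\le z_1-\tilde x_1$, and hence $K|z_3-\tilde x_3|\le2h$. For $h\le1$, however, $z_3\in\frac h4\mathbb Z$, and (12) gives $K|z_3-\tilde x_3|\ge4h$. Thus only finitely many midpoints can pass the test, and by (12) none of them equals $\tilde x$. The conclusion of Theorem 4.3 therefore fails on a set of positive measure. □

The same argument with $c=0$ and $\varphi(x_3)=(x_3-t)^2$ for some $t\in\mathcal C$ shows that Theorem 4.3 fails if only $b$ is perturbed.

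## 7 Final remarks

For the problem classes of Theorems 4.3 and 5.4, the feasibility oracle of [4] can be replaced by one evaluation of the data per box, with the same guarantees on the output.

The results have limits. Equality constraints are not covered, since midpoints will generally miss a feasible set without interior. Theorem 4.3 gives no rate. The constants in Theorem 5.4 depend on the problem and may grow exponentially with $n$.

The optimality statement in Corollary 5.6 concerns Lipschitz lower bounds with singleton discarding. Tighter relaxations and stronger discarding tests may need fewer iterations than (11), and damping may give up part of that advantage. It remains open whether the undamped method needs only polynomially many iterations in $1/\varepsilon$ for almost every problem with $m\ge2$.
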